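# The Value of Screening Risk Attitudes under the Expected-Value Premium Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a monopolistic insurer who sells coverage under the expected-value premium principle to a mean–variance customer with compound Poisson losses and privately known risk aversion. Han and Li (2026) show that truth-telling forces one risk loading on all types. We ask what happens when the customer commits to a loading schedule that may vary over the policy term.

We first impose a total positivity condition on the claim size, satisfied by the exponential, gamma, Weibull, Pareto, lognormal and uniform laws. Every truthful menu is then payoff-equivalent to one whose contracts consist of a waiting period and a constant loading. An optimal menu needs no more contracts than an exponentially tilted density of risk tolerance has modes. In particular, a single loading remains optimal when risk aversion has a log-concave density.

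For other priors a single loading can be far from optimal. For a risk-neutral insurer and any square-integrable claim size $Y$, the supremum over priors of the ratio of optimal profit to single-loading profit is $\mathbb E[Y^2]/(2\max_d d\,\mathbb E[(Y-d)_+])$. Under the total positivity condition we also find the exact supremum for each number of waiting-period contracts. For exponential claims it is $e^{1/e}$ with two contracts and $e$ with arbitrarily many, whatever the insurer's risk aversion. For bounded claims and a risk-averse insurer, two contracts can beat every single loading by an arbitrarily large factor.

**Keywords:** Stackelberg framework; hidden risk aversion; expected-value premium principle; waiting period; total positivity.

## 1 Introduction

Customers with the same exposure to loss may differ widely in what they will pay to be rid of it, and an insurer seldom observes this difference. Whether she can profit from eliciting it depends on the pricing instruments at her disposal.

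The study of monopoly insurance under private information begins with Stiglitz (1977). Hidden risk attitudes are treated by Landsberger and Meilijson (1994), Boonen and Zhang (2021) and Ghossoub et al. (2025), whose insurers prescribe both the indemnity and the premium. In the Bowley or Stackelberg approach of Chan and Gerber (1985) and Chen and Shen (2019), the insurer announces only a premium principle and the customer chooses his coverage. Boonen et al. (2021) introduce hidden preferences into a static model of this kind.

Han et al. (2026) and Han and Li (2026) study menus of premium principles in continuous time, under the variance and the expected-value principle respectively. In both papers the loading varies with a hidden risk type but not with a hidden risk attitude. Han and Li explain this by the limited informational value of risk attitude, which does not affect claims.

In their model, however, the customer's coverage may depend on time while the insurer's loading may not. This restriction looks harmless. The environment is stationary, and in standard screening problems with unrestricted contracts a seller gains nothing by varying her offer over time (Stokey, 1979; Baron and Besanko, 1984). The present paper asks whether the restriction is harmless here and, if not, how much it can cost. We keep the preferences, the loss process and the expected-value principle, and let each item of the menu be a schedule of loadings.

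We first determine the form and size of the optimal menu, under a total positivity condition on the claim size. It suffices to offer contracts consisting of a waiting period followed by a constant loading (Theorem 3.1). More risk-averse customers wait less and pay a higher loading. The number of contracts needed is at most the number of modes of a tilted type density (Theorem 3.2), and this bound is attained (Corollary 4.1). For log-concave densities of risk aversion, the solution of Han and Li is thus optimal in a much larger class of menus.

We then compute the largest possible gain from screening. For a risk-neutral insurer we obtain the sharp factor for every claim distribution. Under total positivity we also obtain it for every number of waiting-period contracts (Theorem 4.1). For a risk-averse insurer the same factors hold with exponential claims, while no finite factor exists with bounded claims (Theorem 4.2). If loadings may also depend on the claim size, a risk-neutral insurer's sharp factor with $n$ contracts is $2n/(n+1)$ for every claim distribution (Corollary 4.2).

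Several ingredients have a history. Waiting periods have been studied as a means of separating risk types by Fluet (1992), Spreeuw (2005) and Spreeuw and Karlsson (2009). Their role here resembles that of damaged goods (Deneckere and McAfee, 1996) and of randomization (Stiglitz, 1982; Arnott and Stiglitz, 1988). Writing profit as a linear functional of indirect utility is standard (Myerson, 1981; Manelli and Vincent, 2007). Our use of tangents and chords parallels the treatment of convex functions in Kleiner et al. (2021), with lines replaced by a curved family as in Beckenbach (1937). Widely spaced types are a familiar device for separating menus from single prices; see Briest et al. (2015). To our knowledge, the bound by the number of modes and the sharp factors are new.

Section 2 sets up the game. Section 3 derives the structure of the optimal menu, and Section 4 measures the value of screening. Section 5 gives examples, and Section 6 concludes.

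## 2 Stackelberg equilibrium

Losses are described by a Poisson random measure $N(\mathrm dt,\mathrm dy)$ on $[0,T]\times(0,\infty)$ with intensity $\lambda\,\mathrm dt\,\mathrm dF(y)$. The claim size $Y\sim F$ is positive, satisfies $\mathbb E[Y^2]<\infty$, and has essential supremum $\omega\in(0,\infty]$.

The insurer's risk aversion is $\gamma_I\ge0$. The customer's risk aversion $\gamma$ is private, and we index types by the risk tolerance $s=1/\gamma$. The prior $G$ of $s$ is supported in a compact interval $S=[s_L,s_H]\subset(0,\infty)$.

A *schedule* is a Borel function $\xi:[0,T]\to[0,\infty]$. A *coverage* is a Borel function with $0\le l(t,y)\le y$. Its premium rate is $(1+\xi(t))\lambda\mathbb E[l(t,Y)]$, with $\infty\cdot0=0$, so an infinite loading means that no coverage is sold. If $p$ denotes the total premium, the terminal surpluses are

$$
X_C=x_C-p-\int_0^T\!\!\int_0^\infty(y-l(t,y))\,N(\mathrm dt,\mathrm dy),\qquad
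X_I=x_I+p-\int_0^T\!\!\int_0^\infty l(t,y)\,N(\mathrm dt,\mathrm dy).
$$

A *menu* is a jointly Borel family of schedules $(\xi(\cdot\,;s))_{s\in S}$. The customer selects one at time zero and is bound to it until $T$.

**Problem 2.1 (Customer's problem).** Given a schedule, maximize $\mathbb E[X_C]-\frac\gamma2\mathrm{Var}[X_C]$ over all coverages.

**Problem 2.2 (Insurer's problem).** Maximize $\int_S\big(\mathbb E[X_I]-\frac{\gamma_I}2\mathrm{Var}[X_I]\big)\,\mathrm dG(s)$ over all menus, where type $s$ solves Problem 2.1 under $\xi(\cdot\,;s)$. The menu must be *truthful*: no type obtains a higher value in Problem 2.1 from another schedule in the menu.

Define

$$
\psi(d)=\frac{\mathbb E[(Y-d)_+^2]}{\mathbb E[Y^2]},\qquad
\pi(d)=-\psi'(d)=\frac{2\,\mathbb E[(Y-d)_+]}{\mathbb E[Y^2]},\qquad k(d)=d\,\pi(d).
$$

The functions $\psi$ and $\pi$ are convex, decrease strictly on $[0,\omega)$, and vanish on $[\omega,\infty]$. Moreover $\psi(0)=1$, $k(d)\to0$ as $d\uparrow\omega$, and $k(d)<1-\psi(d)$ for $d>0$. Let $d^*\in(0,\omega)$ be a maximizer of $k$. For a schedule $\xi$, put

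$$
u_\xi(s)=\frac1T\int_0^T\psi(s\xi(t))\,\mathrm dt\quad(s>0),\qquad u_\xi(0)=u_\xi(0+).
$$

**Proposition 2.1.** *The optimal coverage is $\hat l(t,y)=(y-s\xi(t))_+$. In units of $\lambda T\mathbb E[Y^2]/2$, the customer gains $u_\xi(s)/s$ relative to no insurance, and the insurer gains*

$$
-u_\xi'(s)-\gamma_Iu_\xi(s).
$$

*Proof.* By the mean and variance formulas for Poisson integrals, the customer gains

$$
\lambda\gamma\int_0^T\mathbb E\big[(Y-s\xi(t))\,l(t,Y)-\tfrac12l(t,Y)^2\big]\,\mathrm dt .
$$

Pointwise maximization gives $\hat l$ and his gain. The insurer gains $\lambda\int_0^T\mathbb E[\xi\hat l-\frac{\gamma_I}2\hat l^2]\,\mathrm dt$. In the stated units, this is the time average of $P_s(\xi(t))$, where

$$
P_s(\xi):=\xi\pi(\xi s)-\gamma_I\psi(\xi s),\qquad P_s(\infty):=0.
$$

Since $\xi\pi(\xi s)\le1/s$, we may differentiate $u_\xi$ under the integral, which gives the formula. ∎

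The customer's objective is additive over time and does not involve his current surplus. Hence $\hat l$ is also the time-consistent equilibrium strategy in the sense of Han and Li (2026).

For a truthful menu let $u=\sup_{\tilde s\in S}u_{\xi(\cdot\,;\tilde s)}$. This function is convex and nonincreasing on $[0,\infty)$, with values in $[0,1]$. At each $s\in S$ it is touched from below by $u_{\xi(\cdot\,;s)}$. The insurer therefore gains at most

$$
J(u):=\int_S\big(-u'_-(s)-\gamma_Iu(s)\big)\,\mathrm dG(s),\tag{2.1}
$$

where $u'_-$ is the left derivative. A finite list of schedules becomes a truthful menu when each type picks a favorite. If ties are broken in the insurer's favor, her gain is exactly $J(u)$.

## 3 Structure of the optimal menu

### 3.1 Modelling

A *contract* $(\rho,\xi)\in[0,1]\times[0,\infty)$ is the schedule that sells nothing during the waiting period $[0,(1-\rho)T)$ and charges the constant loading $\xi$ afterwards. We identify it with the function

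$$
c(s)=\rho\,\psi(\xi s),
$$

and call it null if $\rho=0$. Let $\Pi_\infty$ be the supremum of the insurer's gain over all truthful menus of schedules. Let $\Pi_n$ be the supremum over lists of at most $n$ contracts. Then

$$
\Pi_1=\sup_{\xi\ge0}\int_SP_s(\xi)\,\mathrm dG(s)
$$

is the value found in Theorem 3.3 of Han and Li (2026).

A kernel $K$ is *totally positive of order three* ($\mathrm{TP}_3$) if $\det[K(x_i,y_j)]\ge0$ for all increasing sequences $(x_i)$ and $(y_j)$ of equal length at most three. We use the following facts from Karlin (1968). The kernels $e^{xy}$ and $\mathbf 1_{\{x\le y\}}$ are $\mathrm{TP}_3$. The property is preserved by increasing changes of either variable, by multiplication by positive functions of one variable, and by the composition $\int K_1(x,z)K_2(z,y)\,\mathrm dz$.

**Assumption 3.1.** $F$ is continuous on $[0,\omega)$, and $\pi(x/y)$ is $\mathrm{TP}_3$ on $(0,\infty)^2$.

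**Example 3.1.** The kernel $(z-x)_+$ is the composition of two indicator kernels, so the assumption holds when $Y$ is constant. It also holds when $\log Y$ has a density $f$ such that $f(x-y)$ is $\mathrm{TP}_3$, because

$$
\mathbb E[(Y-x/y)_+]=\frac1y\int_0^\infty(z-x)_+\,f(\log z-\log y)\,\frac{\mathrm dz}z .
$$

The facts above show that $f(x-y)$ is $\mathrm{TP}_3$ when $f$ is normal, one-sided exponential, or proportional to $\exp(\alpha\tau x-e^{\tau x})$, and when $f$ is a convolution of such densities. This covers the lognormal, uniform, single-parameter Pareto, exponential, gamma, Weibull, Lomax and Burr laws, whenever the second moment is finite.

### 3.2 Solution of the optimal menu

We begin with a form of Jensen's inequality. For $\phi\in\{\pi,\psi\}$, $d\in[0,\omega)$ and $r\ge0$, write

$$
\eta(d)=-\frac{d\,\phi'(d)}{\phi(d)},\qquad R_r(d)=\frac{\phi(rd)}{\phi(d)} .
$$

**Lemma 3.1.** *Under Assumption 3.1, the following hold for both choices of $\phi$.*

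*(1) $R_r$ is nondecreasing for $r\le1$ and nonincreasing for $r\ge1$. The function $\eta$ is continuous and nondecreasing, and takes each value in $[0,\sup\eta)$ exactly once.*

*(2) Let $\nu$ be a probability measure on $[0,\omega)$ with $\bar\eta=\int\eta\,\mathrm d\nu<\infty$. Let $\bar d$ be the smallest point with $\eta(\bar d)=\bar\eta$. Then*

$$
\int R_r\,\mathrm d\nu\ge R_r(\bar d)\qquad\text{for all }r\ge0 .
$$

*Proof.* Since $\psi(x/y)=y^{-1}\int\mathbf 1_{\{x\le z\}}\pi(z/y)\,\mathrm dz$, the kernel $\phi(x/y)$ is $\mathrm{TP}_3$ in both cases. Thus $\det[\phi(d_ir_j)]\ge0$ for increasing $d_i$ and decreasing $r_j$. The minors of order two give the monotonicity of $R_r$. Letting $r\to1$ gives that of $\eta$, which is continuous because $\phi$ is $C^1$ on $[0,\omega)$.

For the minors of order three, take $(r_j)=(r,1,1-\varepsilon)$ if $r>1$, and $(r_j)=(1,1-\varepsilon,r)$ if $r<1$. Subtract the column for $1$ from the column for $1-\varepsilon$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. After dividing row $i$ by $\phi(d_i)$, both cases give $\det[1,\eta(d_i),R_r(d_i)]\ge0$. With $\eta_i=\eta(d_i)$, this reads

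$$
(\eta_3-\eta_1)R_r(d_2)\le(\eta_3-\eta_2)R_r(d_1)+(\eta_2-\eta_1)R_r(d_3),\qquad d_1<d_2<d_3.\tag{3.1}
$$

By continuity, (3.1) also holds for $d_1=0$ and for $r=0$. If $\eta_1=\eta_2<\eta_3$, then (3.1) with $r=0$ gives $\phi(d_1)\le\phi(d_2)$, which is false. This proves (1).

For $x$ in the range of $\eta$, let $\Phi(x)$ be the value of $R_r$ at the smallest point where $\eta=x$. By (3.1), $\Phi$ is convex. Taking $d_1=0$ and $\eta_2=\eta_3$ in (3.1) shows that $R_r\ge\Phi\circ\eta$. Jensen's inequality now gives (2). ∎

Part (1) implies that contracts cross at most once:

$$
\text{if }\xi_1\ge\xi_2,\text{ then }c_1/c_2\text{ is nonincreasing on }\{c_2>0\},\text{ and }c_1=0\text{ elsewhere},\tag{3.2}
$$

for any contracts $c_i=(\rho_i,\xi_i)$ with $\rho_2>0$.

**Theorem 3.1.** *Suppose Assumption 3.1 holds. For every truthful menu there is a truthful menu of contracts $(\rho_s,\xi_s)_{s\in S}$ with the following properties.*

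*(1) For every type, the customer's gain and the insurer's gain are unchanged.*

*(2) Among the types with positive gain, $\xi_s$ and $\rho_s$ are nonincreasing in $s$.*

*Proof.* (1) Fix $s_0\in S$. Let $\xi(\cdot)$ be the schedule of this type, and put $U=u_\xi$. If $U(s_0)=0$, then $U'(s_0)=0$, and we assign the null contract.

Otherwise, let $\nu$ be the law of $s_0\xi(t)$ under the probability measure $\psi(s_0\xi(t))\,\mathrm dt/(TU(s_0))$. Apply Lemma 3.1 with $\phi=\psi$. Here $\bar\eta=-s_0U'(s_0)/U(s_0)$ is finite, and

$$
U(rs_0)\ge U(s_0)\int R_r\,\mathrm d\nu\ge U(s_0)\frac{\psi(r\bar d)}{\psi(\bar d)},\qquad r\ge0 .
$$

Set $\xi_{s_0}=\bar d/s_0$ and $\rho_{s_0}=U(s_0)/\psi(\bar d)$. These are Borel functions of $s_0$. The resulting function $c_{s_0}$ lies below $U$ and touches it at $s_0$. In particular $\rho_{s_0}\le U(0)\le1$, so $c_{s_0}$ is a contract.

Since $c_{s_0}$ and $U$ have the same value and derivative at $s_0$, both gains are unchanged by Proposition 2.1. No type values $c_{s_0}$ above the schedule it replaces, so the new menu is truthful.

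(2) Let $a<b$ be types with positive gain. Truthfulness gives $c_b/c_a\le1$ at $a$ and $c_b/c_a\ge1$ at $b$. If $\xi_a<\xi_b$, then (3.2) makes this ratio constant on $[a,b]$. Hence $\eta(\xi_ab)=\eta(\xi_bb)$, contrary to the minimality of $\bar d=\xi_bb$. Thus $\xi_a\ge\xi_b$, and (3.2) gives $\rho_a/\rho_b\ge c_a(a)/c_b(a)\ge1$. ∎

A waiting period is most costly to the customers who are most risk-averse, and they pay a higher loading to avoid it. The next theorem bounds the number of such contracts.

Say that a function on $S$ has *at most $m$ modes* if it is bounded and $S$ can be cut into at most $m$ intervals, on each of which it is first nondecreasing and then nonincreasing.

**Theorem 3.2.** *Suppose Assumption 3.1 holds and $G$ has a density $g$.*

*(1) If $\tilde g(s)=e^{-\gamma_Is}g(s)$ has at most $m$ modes, then Problem 2.2 has an optimal menu consisting of at most $m$ contracts.*

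*(2) If $\gamma$ has a log-concave density, then $\Pi_\infty=\Pi_1$.*

*Proof.* (1) Take a truthful menu. By Theorem 3.1, we may assume that it consists of contracts $c_s$ with the stated monotonicity. Put $u=\sup_sc_s$. We claim that for any $a\le b$ in $S$ there is a contract $c$ with

$$
c\ge u\ \text{ on }[a,b],\qquad c\le u\ \text{ outside }(a,b).\tag{3.3}
$$

If $a=b$ or $u(a)=0$, take $c=c_a$. Two cases remain.

Suppose $u(b)>0$. The ratio $\psi(\xi b)/\psi(\xi a)$ is at least $u(b)/u(a)$ at $\xi=\xi_b$, and at most $u(b)/u(a)$ at $\xi=\xi_a$. Hence some $c(s)=\rho\psi(\xi s)$ with $\xi\in[\xi_b,\xi_a]$ agrees with $u$ at both $a$ and $b$. By (3.2), $c\le c_a$ on $[0,a]$ and $c\le c_b$ on $[b,\infty)$. The first inequality also gives $\rho\le1$. Each ratio $c_s/c$ is monotone on $[a,b]$ and at most one at both ends. This proves (3.3).

Suppose $u(a)>0=u(b)$. Then $\omega<\infty$, and every non-null contract in the menu has loading at least $\omega/b$. Take $\xi=\omega/b$ and choose $\rho$ so that $c(a)=u(a)$. By (3.2), $c\le c_a$ on $[0,a]$, and $c_s\le c$ on $[a,b)$ for every $s$. Both $c$ and $u$ vanish on $[b,\infty)$. This proves the claim.

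Extend $\tilde g$ by zero outside $S$. Integration by parts in (2.1) gives

$$
J(u)=-\int(e^{\gamma_Is}u)'\,\tilde g\,\mathrm ds=\int e^{\gamma_Is}u(s)\,\mathrm d\tilde g(s).\tag{3.4}
$$

By hypothesis there are points $s_L=a_1\le b_1\le\dots\le a_m\le b_m\le s_H$ such that the measure $\mathrm d\tilde g$ is nonnegative on each $(a_i,b_i)$ and nonpositive outside $\bigcup_i[a_i,b_i]$. Let $\bar u$ be the maximum of the $m$ contracts given by (3.3) for these intervals. Then $\bar u\ge u$ on each $[a_i,b_i]$, and $\bar u\le u$ outside $\bigcup_i(a_i,b_i)$. The two functions therefore agree at the endpoints, and (3.4) gives $J(\bar u)\ge J(u)$.

Thus $\Pi_\infty=\Pi_m$. This value is attained, because (3.4) is continuous in the parameters of the $m$ contracts on the compact set $([0,1]\times[0,\infty])^m$. Here an infinite loading represents the null contract.

(2) If $h$ is the density of $\gamma$, then $\tilde g(1/\gamma)=\gamma^2e^{-\gamma_I/\gamma}h(\gamma)$. This is log-concave in $\gamma$, so $\tilde g$ has one mode. ∎

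Part (2) covers the risk-attitude examples of Han and Li (2026), which use uniform and truncated normal priors with exponential and Pareto claims. Under Assumption 3.1, a prior with a density can make screening profitable only if its tilted density has several modes.

## 4 The value of screening

### 4.1 Risk-neutral insurer

Define

$$
V_0=0,\qquad V_n=\max_{d\ge0}\{k(d)+V_{n-1}\psi(d)\}.\tag{4.1}
$$

In particular $V_1=k(d^*)$. Recall that $k<1-\psi$ on $(0,\infty)$, and note that $k/(1-\psi)\to1$ as $d\downarrow0$. By induction, $V_{n-1}<V_n<1$, and each maximum is attained in $(0,\omega)$. The limit of $V_n$ is at least $k(d)/(1-\psi(d))$ for every $d>0$, so $V_n\uparrow1$.

In this section, suprema over $G$ range over all priors with compact support in $(0,\infty)$.

**Theorem 4.1.**

*(1) For every $F$, $\gamma_I\ge0$, $n\ge1$ and $\varepsilon>0$, some $n$-point prior satisfies $\Pi_1>0$ and $\Pi_n/\Pi_1\ge V_n/V_1-\varepsilon$.*

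*(2) If $\gamma_I=0$, then for every $F$,*

$$
\sup_G\frac{\Pi_\infty}{\Pi_1}=\frac1{V_1}=\frac{\mathbb E[Y^2]}{2\max_{d\ge0}d\,\mathbb E[(Y-d)_+]} .
$$

*(3) If $\gamma_I=0$ and Assumption 3.1 holds, then for every $n\ge1$,*

$$
\sup_G\frac{\Pi_n}{\Pi_1}=\frac{V_n}{V_1}.
$$

*Proof.* (1) Ratios do not depend on the total mass of $G$. Put mass $s_j$ at $s_j=\delta L^j$ for $j=1,\dots,n$. Let $d_j$ maximize $k+V_{n-j}\psi$, and offer the contracts $c_j=(\rho_j,\xi_j)$ with

$$
\xi_j=d_j/s_j,\qquad\rho_1=1,\qquad\rho_{j+1}=\rho_j\psi(d_j).
$$

For $i>j$ we have $c_i(s_j)<\rho_i\le\rho_{j+1}=c_j(s_j)$. For $i<j$ we have $c_i(s_j)\le\psi(d_iL)$, which tends to zero as $L\to\infty$. Thus, for large $L$, type $s_j$ strictly prefers $c_j$. The insurer gains at least

$$
\sum_j\rho_jk(d_j)-\gamma_I\sum_js_j=V_n-\gamma_I\sum_js_j .
$$

A constant loading $\xi$ earns at most $\sum_jk(\xi s_j)$. At most one of the points $\xi s_j$ lies in $(L^{-1/2},L^{1/2})$, and $k$ vanishes at zero and at infinity. Hence $\Pi_1\le V_1+o(1)$ as $L\to\infty$, uniformly in $\delta$. The loading $d^*/s_1$ shows that $\Pi_1\ge V_1-\gamma_I\sum_js_j$. Choose $L$ large and then $\delta$ small.

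(2) The loading $d^*/\sigma$ earns at least $V_1/\sigma$ from each type $s\le\sigma$. Therefore $G((0,\sigma])\le\sigma\Pi_1/V_1$ for all $\sigma>0$. The function $-u'_-$ is nonnegative and nonincreasing, so integration over its level sets gives

$$
J(u)\le\frac{\Pi_1}{V_1}\int_0^\infty-u'_-(s)\,\mathrm ds\le\frac{\Pi_1}{V_1}.
$$

Sharpness follows from (1) and $V_n\uparrow1$.

(3) By (1), it remains to prove $\Pi_n\le(V_n/V_1)\Pi_1$. We use induction on $n$, the case $n=1$ being trivial. Let $n\ge2$ and $u=\max_{i\le n}c_i$.

*Step 1: Removing the most expensive contract.* We may assume that each $c_i$ is strictly the largest at some point $t_i$, since otherwise it can be dropped. The loadings are then distinct, say $\xi_1>\dots>\xi_n$. By (3.2), $t_1<\dots<t_n$, and $c_i>c_j$ on $[0,t_i]$ whenever $i<j$. In particular $\rho_1>\dots>\rho_n$. Scaling all the $\rho_i$ up can only increase $J$, so we take $\rho_1=1$ and write $\rho=\rho_2<1$.

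Choose $\sigma\in(t_1,t_2)$ with $c_1(\sigma)=c_2(\sigma)>0$, and put $\tilde u=\max_{i\ge2}c_i$. On $[0,\sigma]$ we have $u=c_1$ and $\tilde u=c_2$. On $[\sigma,\infty)$ we have $u=\tilde u$. Hence

$$
J(u)=J(\tilde u)+\int_{(0,\sigma]}\frac{D(s)}s\,\mathrm dG(s),\qquad D(s):=k(\xi_1s)-\rho k(\xi_2s).\tag{4.2}
$$

The function $\tilde u/\rho$ is a maximum of $n-1$ contracts. By induction, $J(\tilde u)\le\rho V_{n-1}\Pi_1/V_1$.

Let $s_0$ maximize $D$ on $[0,\sigma]$, and put

$$
M=D(s_0),\qquad a=\xi_1s_0,\qquad b=\xi_2s_0 .
$$

Since $\int_0^\sigma D(s)\,\mathrm ds/s=1-\rho>0$, we have $M>0$ and $s_0>0$. Also $b<a<\omega$.

*Step 2: The integral in (4.2) is at most $M\Pi_1/V_1$.* Apply Lemma 3.1 with $\phi=\pi$, so that $k'=\pi(1-\eta)$. Then $\eta(d^*)=1$. Moreover $\sup\eta>1$, because $k$ must decrease somewhere.

Let $\nu$ put mass $\rho k(b)/k(a)$ at $b$ and mass $M/k(a)$ at $d^*$. This is a probability measure with $\bar\eta<\sup\eta$. Direct differentiation gives

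$$
s_0D'(s_0)=k(a)\big(\bar\eta-\eta(a)\big).
$$

If $s_0<\sigma$, then $D'(s_0)=0$, so $\bar d=a$ by Lemma 3.1(1). If $s_0=\sigma$, then $D'(s_0)\ge0$, so $\bar d\ge a$ and $R_r(\bar d)\ge R_r(a)$ for $r\le1$. In both cases Lemma 3.1(2) gives $\int R_r\,\mathrm d\nu\ge R_r(a)$ for $0\le r\le\sigma/s_0$.

Multiply this inequality by $k(a)/s_0$, and set $s=rs_0$ and $\xi^*=d^*/s_0$. The result is

$$
\frac{D(s)}s=\xi_1\pi(\xi_1s)-\rho\xi_2\pi(\xi_2s)\le\frac M{V_1}\,\xi^*\pi(\xi^*s),\qquad0<s\le\sigma .
$$

The right side is nonnegative for all $s$, and its $G$-integral is at most $M\Pi_1/V_1$.

*Step 3: $M+\rho V_{n-1}\le V_n$.* Write $V=V_{n-1}$ and $W=k+V\psi$. Since $c_1(s_0)\ge c_2(s_0)$, we have $\rho\le\rho':=\psi(a)/\psi(b)\le1$. Also $V\ge V_1\ge k(b)$. Therefore

$$
M+\rho V=k(a)+\rho\,(V-k(b))\le k(a)+\rho'(V-k(b))=W(a)+\rho'(V-W(b)).
$$

If $W(b)\ge V$, the right side is at most $W(a)\le V_n$.

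Suppose instead that $W(b)<V=W(0)$. The derivative $W'=\pi(1-V-\eta)$ changes sign at most once, from positive to negative, so $W(a)\le W(b)$. The right side is then at most $(1-\rho')W(b)+\rho'V\le V\le V_n$.

The three steps give $J(u)\le(\rho V_{n-1}+M)\Pi_1/V_1\le V_n\Pi_1/V_1$. ∎

Recursion (4.1) has a simple reading. By selling the most risk-averse group a policy with deductible $d$, the insurer collects $k(d)$. To keep that group from switching, she shortens the term of every cheaper contract by the factor $\psi(d)$. The theorem says that, under its hypotheses, no prior offers a larger relative gain than widely separated groups of equal market value.

**Corollary 4.1.** *Under Assumption 3.1, for every $m\ge2$ and $\gamma_I\ge0$, there is a prior such that $\tilde g$ has $m$ modes and $\Pi_{m-1}<\Pi_m$.*

*Proof.* In the proof of Theorem 4.1(1) with $n=m$, spread each atom uniformly over a short interval. Preferences were strict, so the $m$ contracts still earn nearly $V_m$. Since $k(e^x)$ is uniformly continuous in $x$, a constant loading still earns at most $V_1+o(1)$, even for a risk-neutral insurer. By Theorem 4.1(3), any $m-1$ contracts earn at most $V_{m-1}+o(1)$ when $\gamma_I=0$. They earn no more when $\gamma_I>0$. ∎

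### 4.2 Risk-averse insurer

**Theorem 4.2.** *Let $\gamma_I>0$.*

*(1) If $Y$ is exponential, then $\sup_G\Pi_n/\Pi_1=V_n/V_1$ and $\sup_G\Pi_\infty/\Pi_1=e$. Here $V_n=e^{V_{n-1}-1}$.*

*(2) If $Y$ is bounded, then $\Pi_2/\Pi_1$ is unbounded over two-point priors.*

*Proof.* (1) If $Y$ has mean $\theta$, then $\psi(d)=e^{-d/\theta}$, and (4.1) gives the stated recursion. By Theorem 3.1, it suffices to consider contracts. Write $\xi=\theta(\gamma_I+\zeta)$. Then

$$
c(s)=e^{-\gamma_Is}\rho e^{-\zeta s},\qquad-c'(s)-\gamma_Ic(s)=e^{-\gamma_Is}\rho\zeta e^{-\zeta s}.\tag{4.3}
$$

Contracts with $\zeta<0$ make a loss from every type, and the others make a loss from no type. Deleting the former therefore cannot hurt the insurer. For the latter, (4.3) is the risk-neutral problem with prior $e^{-\gamma_Is}\mathrm dG(s)$. The upper bounds in Theorem 4.1 thus apply, and Theorem 4.1(1) shows that they are sharp.

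(2) Put $\eta=k/\psi$ on $[0,\omega)$. Since $\psi(d)\le(\omega-d)\pi(d)$, we have $\eta(d)\to\infty$ as $d\uparrow\omega$. Let $A(s)=\max_\xi P_s(\xi)$. Then

$$
sA(s)=\max_d\{k(d)-\gamma_Is\,\psi(d)\}>0 .
$$

The expression in braces is positive only when $\eta(d)>\gamma_Is$. For large $s$, this forces $d$ close to $\omega$, where $k$ is small. Hence $sA(s)\to0$ as $s\to\infty$.

Fix $\varepsilon\in(0,d^*)$ such that $\eta\le\eta(d^*)/2$ on $[0,\varepsilon]$. Given $s_1$, put $s_2=\omega s_1/\varepsilon$ and $A=A(s_1)$. Let $\xi_2$ maximize

$$
Q(\xi)=\frac{P_{s_2}(\xi)}{2A-P_{s_1}(\xi)} .
$$

The maximum is positive, so $\xi_2s_2<\omega$, that is, $\xi_2s_1<\varepsilon$. Give mass $1$ to $s_1$ and mass $1/Q(\xi_2)$ to $s_2$. Then $\Pi_1=2A$, and this value is attained at $\xi_2$.

Now offer $(1,d^*/s_1)$ and $(\rho,\xi_2)$, where $\rho=\psi(d^*)/\psi(\xi_2s_1)<1$. Type $s_1$ is indifferent and takes the first contract. Type $s_2$ values the first contract at zero and takes the second. The insurer gains

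$$
P_{s_1}(d^*/s_1)+\rho\big(2A-P_{s_1}(\xi_2)\big)=2A\rho+\frac{\psi(d^*)}{s_1}\big(\eta(d^*)-\eta(\xi_2s_1)\big)\ge\frac{V_1}{2s_1}.
$$

Thus $\Pi_2/\Pi_1\ge V_1/(4s_1A(s_1))$, which tends to infinity with $s_1$. ∎

In part (2), any single loading that attracts the risk-tolerant group also leads the other group to cede more risk than the insurer wants at that price. A waiting period lets her serve the first group while charging the second a higher loading.

### 4.3 Other premium principles

Suppose now that the loading may also depend on the claim size, so that the premium rate is $\lambda\mathbb E[(1+\xi(t,Y))\,l(t,Y)]$ with $\xi\ge0$. Let a contract mean a waiting period followed by the loading $\xi(t,y)=zy$. Under such a contract the customer buys the quota share $(1-z/\gamma)_+y$.

**Corollary 4.2.** *With claim-dependent loadings, Theorems 3.1 and 3.2 hold for every $F$, and $\Pi_1$ is the value of the best single schedule. If $\gamma_I=0$, then*

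$$
\sup_G\frac{\Pi_n}{\Pi_1}=\frac{2n}{n+1},\qquad\sup_G\frac{\Pi_\infty}{\Pi_1}=2 .
$$

*If $\gamma_I>0$, then $\sup_G\Pi_2/\Pi_1=\infty$.*

*Proof.* The proof of Proposition 2.1 applies with

$$
u_\xi(s)=\int(1-sz)_+^2\,\mu(\mathrm dz),
$$

where $\mu$ is the law of $\xi(t,y)/y$ under $y^2\,\mathrm dF(y)\,\mathrm dt/(T\mathbb E[Y^2])$. Every law $\mu$ on $[0,\infty]$ arises from a loading of the form $z(t)y$. The problem is therefore the earlier one with $Y\equiv1$, which is bounded and satisfies Assumption 3.1. The gain from a single schedule is linear in $\mu$, so its supremum is $\Pi_1$. Finally, (4.1) becomes $V_n=1/(2-V_{n-1})$, which gives $V_n=n/(n+1)$. ∎

**Remark 4.1.** Under the variance principle the premium rate is $\lambda\mathbb E[l+\frac12\xi(t)l^2]$, and the customer buys $\hat l=y/(1+s\xi(t))$. His gain is then given by Proposition 2.1 with $\psi(d)=1/(1+d)$, and so is the insurer's expected profit. This $\psi$ belongs to the Lomax law with shape 3. For a risk-neutral insurer, Theorems 3.1, 3.2 and 4.1 thus hold under the variance principle for every $F$, with the Lomax constants in Table 1.

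## 5 Numerical examples

### 5.1 The largest gains

Table 1 evaluates Theorem 4.1 for four claim distributions. The entries do not depend on the scale of $Y$. In each row, a second contract can already raise profit by a third or more.

**Table 1.** Values of $\sup_G\Pi_n/\Pi_1$ for $\gamma_I=0$.

| Claim size | $V_n$ | $n=2$ | $n=3$ | $n=5$ | $n=\infty$ |
|---|---|---|---|---|---|
| Constant | $1/(2-V_{n-1})$ | 1.333 | 1.500 | 1.667 | 2 |
| Uniform | $4/(3-V_{n-1})^2$ | 1.378 | 1.579 | 1.789 | 9/4 |
| Exponential | $e^{V_{n-1}-1}$ | 1.445 | 1.701 | 1.990 | $e$ |
| Lomax, shape 3 | $(1+V_{n-1})^2/4$ | 1.563 | 1.934 | 2.403 | 4 |

### 5.2 Exponential claims

The extremal priors above are widely spread. For exponential claims we can say exactly how much spread is needed before screening pays.

**Proposition 5.1.** *Let $Y$ be exponential with mean $\theta$, and let $\gamma_I\ge0$.*

*(1) If $s_H\le2s_L$, then $\Pi_\infty=\Pi_1$ for every prior.*

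*(2) Let $G$ have masses $p_1,p_2>0$ at $s_1<s_2$. Put $\Delta=s_2-s_1$ and $q=(p_2/p_1)e^{-1-\gamma_I\Delta}$. Then $\Pi_\infty>\Pi_1$ if and only if $s_2/s_1>2+q$. In that case an optimal menu consists of $(1,\theta(\gamma_I+\zeta_1))$ and $(\rho,\theta(\gamma_I+\zeta_2))$, where*

$$
\zeta_1=\frac1{s_1}-\frac q\Delta,\qquad\zeta_2=\frac1\Delta,\qquad\rho=e^{-(\zeta_1-\zeta_2)s_1}.
$$

*Proof.* We use Theorem 3.1 and the parametrization (4.3). Contracts with $\zeta<0$ may be discarded as before.

(1) Let types $s_L$ and $s$ choose contracts with parameters $\zeta_L\ge\zeta\ge0$. Put $z_L=\zeta_Ls_L$, $z=\zeta s_L$ and $x=s/s_L\in[1,2]$. Truthfulness of type $s_L$ gives $\rho e^{-z}\le e^{-z_L}$. Up to the factor $e^{-\gamma_Is}/s_L$, the gain from type $s$ is therefore at most $e^{-z_L}ze^{-z(x-1)}$.

Let $\bar z=\min(z_L,1)$. If $z\le\bar z$, this bound is at most $\bar ze^{-\bar zx}$, because $ze^{-z(x-1)}$ increases on $[0,1]$. If $z>\bar z$, then $\bar z=1$, and the bound is at most $ze^{-z}e^{-(x-1)}\le e^{-x}$. The constant loading with $\zeta=\bar z/s_L$ thus does at least as well for every type.

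(2) For given $\zeta_1\ge\zeta_2\ge0$, the best choice is $\rho_1=1$ and $\rho_2=e^{-(\zeta_1-\zeta_2)s_1}$. This makes type $s_1$ indifferent and is truthful for type $s_2$. The gain is proportional to

$$
H(\zeta_1,\zeta_2)=e^{-\zeta_1s_1}\big(\zeta_1+e\,q\,\zeta_2e^{-\zeta_2\Delta}\big),
$$

and constant loadings correspond to the diagonal $\zeta_1=\zeta_2$.

The only critical point of $H$ is the stated one. It satisfies $\zeta_1>\zeta_2$ exactly when $s_2/s_1>2+q$. In that case, maximizing first in $\zeta_2$ and then in $\zeta_1$ shows that it is the unique global maximizer.

Otherwise, $H$ has no critical point with $\zeta_1>\zeta_2>0$. It increases in $\zeta_2$ at $\zeta_2=0$ and vanishes as $\zeta_1\to\infty$. Its maximum over $\zeta_1\ge\zeta_2\ge0$ therefore lies on the diagonal. ∎

Letting $p_2\to0$ in part (2) shows that the factor 2 in part (1) is best possible.

Table 2 takes $\theta=1$, $\gamma_I=1$ and $\gamma\in\{1,9\}$. The more risk-averse customers are covered at once. The others wait and then pay the loading $2.125$.

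**Table 2.** The optimal menu and the best single loading.

| $\mathbb P(\gamma=9)$ | Best single loading | Loading with no wait | Waiting period for loading 2.125 | Gain over single loading |
|---|---|---|---|---|
| 0.50 | 9.99 | 9.83 | $0.575\,T$ | 1.9% |
| 0.10 | 9.90 | 8.47 | $0.506\,T$ | 18.4% |
| 0.05 | 2.37 | 6.77 | $0.403\,T$ | 21.7% |

The gain is large in the last two rows, where a single loading must choose between a small group of very risk-averse customers and the rest of the market.

## 6 Conclusion

Under the expected-value premium principle, a loading that does not depend on the risk attitude is a consequence of holding the loading fixed over time. For the usual claim distributions it remains optimal against all time-dependent menus when the tilted type density has one mode. With several modes, waiting periods can separate customers profitably, and one contract per mode is enough. For a risk-neutral insurer, the largest possible gain depends only on the claim distribution and is given by Theorem 4.1.

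Two questions remain open. For a risk-averse insurer facing unbounded, non-exponential claims, we have only the lower bound in Theorem 4.1(1). Also, $\Pi_n$ counts waiting-period contracts, and we have not determined the sharp factor for $n$ arbitrary schedules.
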